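# The Memory Cost of Gradient Boosting on a Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting is run on streams to avoid storing the data. We determine how much accuracy this costs, for smooth and strongly convex losses, with noisy labels and no weak learning edge. For base classes whose covering numbers grow with exponent $\alpha$, the optimal worst-case excess risk from $T$ i.i.d. examples and $M$ bits of memory is, up to logarithms,
$$T^{-\frac{\alpha+1}{2\alpha+1}}+M^{-\frac{\alpha+1}{\alpha}}+(TM)^{-\frac1{\alpha+1}}.$$
Matching a batch-optimal ensemble of $N$ terms therefore takes memory $N^{\max\{1,\alpha\}}$. The upper bound comes from a new boosting algorithm that allows arbitrary correlations between base hypotheses. For decision trees of fixed depth, it attains the batch rate $T^{-2/3}$ with about $T^{1/3}$ bits, the size of its own output. For single neurons in $\mathbb R^d$, every learner that attains the batch rate needs at least about $T^{(2d-1)/(2d+1)}$ bits.

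## 1 INTRODUCTION

Gradient boosting (Friedman, 2001) builds an accurate predictor by adding simple hypotheses that correlate with the gradient of the loss. Its batch form revisits the training set for every hypothesis it adds. When the data are too large to keep, one would like the same accuracy from one pass and a small working memory.

Hu et al. (2017) proposed Streaming Gradient Boosting for this purpose. Their experiments, with regression trees and small neural networks, suggest that little is lost relative to batch boosting. Their theorems let $T\to\infty$ and assume that every weak learner explains a fixed fraction of the energy of its targets. For the square loss this assumption drives the risk to zero, so it cannot hold at all stages when labels are noisy. Without an edge, the general guarantees of online boosting have order $T^{-1/2}$, while batch ensembles converge polynomially faster. This leaves open whether streaming boosting can match batch boosting, and with how much memory.

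We answer this question for the standard benchmark of gradient boosting, the ensembles of bounded $\ell_1$ norm. Theorems 5.2 and 6.1 give the tradeoff stated in the abstract. Theorems 5.3 and 6.2 show that trees and neurons, both used as weak learners by Hu et al., behave very differently. The table omits logarithmic factors and treats depth and dimension as fixed.

| Base class | Batch excess risk | Terms in the ensemble | Memory needed to match batch |
|---|---|---|---|
| Worst class of dimension $\alpha$ | $T^{-\frac{\alpha+1}{2\alpha+1}}$ | $N=T^{\frac{\alpha}{2\alpha+1}}$ | $N^{\max\{1,\alpha\}}$ (tight) |
| Decision trees | $T^{-2/3}$ | $T^{1/3}$ | $T^{1/3}$ (tight) |
| Halfspaces in $\mathbb R^d$, $d\ge2$ | $T^{-\frac{d+1}{2d+1}}$ | $T^{\frac d{2d+1}}$ | at least $T^{\frac{2d-1}{2d+1}}$ |

The main difficulty is the upper bound. There are too many hypotheses to keep a counter for each, so they must be tested in turns. Because they are correlated, many can look useful at once, and a rejected one can become useful later. Our algorithm admits candidates one at a time and updates all other estimates using only the change in the ensemble. This update is much cheaper than a new test, since label noise cancels in it. A random mixture of short and long tests limits how long a useful hypothesis can be missed.

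## 2 RELATED WORK

Beygelzimer et al. (2015) compete with the convex hull of a base class using $N$ online learners. With $\sqrt T$-regret learners, their average regret is $O(1/N+T^{-1/2})$. Noarov and Roth (2026) obtain $T^{-1/2}$ for the square loss with one learner, and faster rates when the comparator has small loss. These results allow adversarial streams and do not account for the weak learner's memory. The faster batch rates come from the entropy of convex hulls (Mendelson, 2002; Blanchard et al., 2003), and the matching ensemble sizes go back to Makovoz (1996). Ki and Guntuboyina (2026) prove the batch rate $T^{-2/3}$ for tree ensembles of bounded depth.

Our question comes from Hu et al. (2017). The closest results on memory are those of Quan and Lin (2022), who treat smoothness classes through a fixed basis expansion, and Steinhardt and Duchi (2015), whose sparse regression algorithm needs conditions that limit correlation between features. We use neither an orthogonal basis nor such conditions, and the model may be misspecified.

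Several ingredients of the algorithm are known. Admission by confidence bounds appears in Hoeffding trees (Domingos and Hulten, 2000). Randomly sampled pools are used for prediction with experts in small space (Peng and Zhang, 2023; Peng and Rubinstein, 2023). Refitting all weights is fully corrective boosting (Shalev-Shwartz et al., 2010). Variance reduction on a stream is due to Frostig et al. (2015), and recursive gradient estimates to Nguyen et al. (2017) and Fang et al. (2018).

Our lower bounds follow the hidden-correlation approach of Shamir (2014), Steinhardt and Duchi (2015) and Braverman et al. (2016), with a sub-Gaussian inequality used by Han et al. (2018). Theorem 6.1 adapts these ideas. Halfspaces require dependent alternatives. Dagan and Shamir (2018) handle $p$ pairwise uncorrelated alternatives when detecting one takes at least $p^6$ examples, whereas we need the regime in which it takes about $p$. The hard functions are ridgelets (Candès, 1999), used in a similar way for entropy bounds by Siegel and Xu (2024).

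## 3 PRELIMINARIES

Examples $(x,\ell)$ are i.i.d., and $P$ is the law of $x$. Each loss $\ell:\mathbb R\to\mathbb R$ is $\lambda$-strongly convex and $1$-smooth, with $|\ell'(0)|\le1$. This covers the square loss with labels in $[-1,1]$ and the regularized logistic loss. Write $\kappa=1/\lambda$ and
$$L(f)=\mathbb E[\ell(f(x))-\ell(0)],\qquad \nabla_\phi L(f)=\mathbb E[\ell'(f(x))\phi(x)],\qquad \|f\|^2=\mathbb Ef(x)^2.$$
Throughout, $0<\epsilon<1/2$. Unless stated otherwise, $\tilde O$ and $\tilde\Omega$ hide powers of $\log(1/\epsilon)$ and constants depending on fixed problem parameters.

### 3.1 Streaming Boosting Setup

The base class $\mathcal H$ consists of $\{0,1\}$-valued functions. The benchmark $\mathcal F$ is the set of finite sums $\sum_ja_jh_j$ with $h_j\in\mathcal H$ and $\sum_j|a_j|\le1$.

A **$(T,M)$-learner** reads $T$ examples in order and carries at most $M\ge1$ bits from each example to the next. Its updates may be arbitrary randomized functions of the time, the state and the current example. Its output $\hat f$ is a randomized function of the final state. It has **accuracy $\epsilon$** if, for every distribution under consideration,
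$$\Pr\big[L(\hat f)\le\inf\nolimits_{\mathcal F}L+\epsilon\big]\ge0.9 .$$

The pair $(\mathcal H,P)$ has **dimension $\alpha>0$** if, for some constant $A$ and all $j\ge0$, there are sets $\mathcal H_j\subseteq\mathcal H$ and maps $\pi_j:\mathcal H\to\mathcal H_j$ with
$$|\mathcal H_j|\le A2^{\alpha j},\qquad P(h\ne\pi_jh)\le2^{-j}\quad\text{for all }h\in\mathcal H.$$
A class of VC dimension $\alpha$ has this property under every $P$ (Haussler, 1995). Halfspaces under the uniform law on $[-1,1]^d$ have dimension $d$, by a grid on their $d$ parameters. In results stated in terms of $\alpha$, the maps $\pi_j$ are part of the learner's program. The result for trees needs no such knowledge.

## 4 CORE AND RARE HYPOTHESES

The algorithm splits each base hypothesis into a coarse part and corrections that are seldom nonzero.

**Definition 4.1 (Dictionary).** A $(k,v,\Lambda)$-dictionary, where $0<v\le1$ and $\Lambda>0$, consists of two finite sets $\mathcal C$ (core) and $\mathcal R$ (rare) of $\{-1,0,1\}$-valued functions, both containing $0$, and a distribution $Q$ on $\mathcal R$, such that
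$$|\mathcal C|\le k,\qquad \|\phi\|^2\le\min\{v,\ \Lambda Q(\phi)\}\quad\text{for all }\phi\in\mathcal R.$$
For $B\ge1$, put $K=B\operatorname{conv}\mathcal C+B\operatorname{conv}\mathcal R$ and $p=|\mathcal C|+|\mathcal R|$.

The definition restricts only how often each function is nonzero. The functions may be arbitrarily correlated or linearly dependent.

### 4.1 Which Base Classes Have Good Dictionaries?

**Proposition 4.2.**

(a) Let $(\mathcal H,P)$ have dimension $\alpha$, and put $N=\epsilon^{-\alpha/(\alpha+1)}$. There is a dictionary with $k=O(N)$, $v\le N\epsilon$, $\Lambda=\tilde O(N^2\epsilon+\epsilon^{1-\alpha})$ and $B,\ln p=O(\log(1/\epsilon))$, such that $\min_KL\le\inf_{\mathcal F}L+\epsilon/2$.

(b) Let $\mathcal H$ be the decision trees of depth at most $q$ with threshold splits on $\{0,\dots,2^b-1\}^d$, and put $S=(d(b+1))^q$. For any $P$ and $v$, a sample of size $n=\lceil v^{-1}\ln(100S/v)\rceil$ yields, with probability at least $0.99$, a $(2Sn+1,v,2S)$-dictionary. It satisfies $\mathcal F\subseteq K$ for $B=(2b)^q$, and $\ln p=O(qb+\ln S)$. A draw from $Q$ costs one fresh example.

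The proof is in Appendix A.

## 5 ALGORITHM

### 5.1 General Dictionaries

The algorithm keeps two lists of **terms**. The core list is $\mathcal C$. The rare list starts as $(0)$ and may contain repeated functions. Every term has a weight and a **score** $g_\phi$, which estimates $\nabla_\phi L$. The weights lie in the set $W$ of nonnegative vectors that sum to $B$ on each list, and the ensemble is $f_w=\sum_\phi w_\phi\phi$. Candidates wait in queues of length at most $m$ and also carry scores.

Start with all weight on the zero functions. Run $R=\lceil\log_2(2B/\epsilon)\rceil$ epochs, with $\Delta=2B,B,B/2,\dots$. For a large absolute constant $C_0$, the parameters are
$$\iota=\Big\lceil C_0\ln\frac{2pBm\kappa(1+\Lambda)}\epsilon\Big\rceil,\quad G=3B,\quad\delta=\frac1{200R},\quad\theta=\frac{\delta\Delta}{1000B},\quad\nu=\frac\theta{4\iota},\quad\mu=\frac\nu{2B},\quad\tau=\frac\mu{2700\kappa},$$
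$$J=\Big\lceil\frac{G\Lambda}\theta\Big\rceil,\quad I=\Big\lceil\log_2\Big(1+\frac{Gv}\theta\Big)\Big\rceil,\quad n_i=\Big\lceil\frac{2^iG\iota}\theta\Big\rceil,\quad \bar n=\Big\lceil\frac\iota\tau+\frac{200\kappa\iota^2\Delta}{\delta\theta^2}\Big\rceil .$$
One more sample size, $n_*$, is specified in Lemma B.2. Let $\operatorname{sm}(z)\in W$ have coordinates proportional to $e^{-z_\phi/\nu}$ within each list. To *round* a number means to move it to a neighboring grid point at random, without bias.

**Tests.** To test a collection of functions on $n$ fresh examples, draw for each example one sign $s_t$ with mean $\ell_t'(f_w(x_t))/G$. For each function compute $\bar s=\frac1n\sum_ts_t\phi(x_t)$ and $\hat v=\frac1n\sum_t|\phi(x_t)|$. A core function receives the score $G\bar s$. A rare function receives the upper confidence bound
$$G\big(\bar s+2\sqrt{\hat v\iota/n}+4\iota/n\big).$$

**Algorithm 1: one epoch.**

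1. Empty the queues $0,\dots,I$. Test all terms on $n_*$ examples. Call Refit.
2. Draw $j^*$ uniformly from $\{1,\dots,J\}$. For ticks $j=1,\dots,j^*-1$:
   - Draw a level $i\in\{0,\dots,I\}$ with probability proportional to $2^{-i}$.
   - If queue $i$ is empty, fill it with $m$ independent draws from $Q$ and test them together on $n_i$ examples.
   - Remove its first candidate. Let $\rho$ be the lowest score of a rare term. If the candidate's score is below $\rho-\theta$, **admit** it to the rare list with that score and weight zero, and call Refit.
3. Return the terms and their weights.

**Algorithm 2: Refit.** While $\mathrm{gap}:=\max_{u\in W}\langle g,w-u\rangle$ exceeds $B\theta$, and at most $\iota$ times, perform the following **round**.

1. Set $z_0=0$ and write $u_t=\operatorname{sm}(z_t)$. With a fresh example at each step, set
$$z_{t+1,\phi}=(1-\tau)z_{t,\phi}+\tau\Big(g_\phi+\big[\ell'(f_{u_t}(x))-\ell'(f_w(x))\big]\phi(x)\Big),$$
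rounded to a multiple of $\tau\theta/12$. Stop at a uniformly random $t\in\{\bar n+1,\dots,2\bar n\}$ and put $w^+=u_t$.
2. On $\bar n$ more examples, let $r_t$ be $\ell_t'(f_{w^+}(x_t))-\ell'_t(f_w(x_t))$ rounded to a multiple of $\theta/12$. Add $\frac1{\bar n}\sum_tr_t\phi(x_t)$ to the score of every term and every waiting candidate. Set $w=w^+$.

The run is aborted if it exceeds the resource bounds of the next theorem.

**Theorem 5.1.** Fix a $(k,v,\Lambda)$-dictionary and an integer $m\ge1$, and put $N=k+v/\epsilon$. With probability at least $0.95$, the algorithm returns an ensemble $f\in K$ of $\tilde O(N)$ terms with $L(f)\le\min_KL+\epsilon$. It uses
$$T=\tilde O\Big(\frac N\epsilon+\frac\Lambda{m\epsilon^2}\Big)\text{ examples},\qquad M=\tilde O(N+m)\text{ bits},$$
and $\tilde O(m+\Lambda/\epsilon)$ draws from $Q$. Here $\tilde O$ hides a fixed polynomial in $B$, $\kappa$ and $\iota$.

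The proof, in Appendix B, shows that each epoch halves the excess risk. We view the scores as the exact gradient of a linearly perturbed risk. Refitting lowers that risk, while the changes in the perturbation have mean zero. This bounds both the number of admissions and the total squared movement of the ensemble. The movement in turn bounds the error accumulated by the scores. Finally, a hypothesis with a large advantage is caught by the short, frequent tests. At a random tick, every hypothesis therefore has expected advantage $O(\theta)$ over the current terms.

### 5.2 Classes of Dimension $\alpha$ and Trees

**Theorem 5.2.** Let $(\mathcal H,P)$ have dimension $\alpha$, and put $N=\epsilon^{-\alpha/(\alpha+1)}$. For every integer $m\in[N,\epsilon^{-1-\alpha}]$, accuracy $\epsilon$ is attained by an ensemble of $\tilde O(N)$ terms with
$$M=\tilde O(m),\qquad T=\tilde O\big(N/\epsilon+\epsilon^{-1-\alpha}/m\big).$$

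This is Theorem 5.1 at accuracy $\epsilon/2$ with Proposition 4.2(a), since $N^2\epsilon/(m\epsilon^2)\le N/\epsilon$. Using Proposition 4.2(b) instead, with $v=\sqrt\epsilon$ and $m=\lceil\epsilon^{-1/2}\rceil$, gives the result for trees.

**Theorem 5.3.** For trees of depth $q$ on $d$ features of $b$ bits, one learner attains accuracy $\epsilon$ under every distribution with
$$T=\tilde O(\epsilon^{-3/2}),\qquad M=\tilde O(\epsilon^{-1/2}).$$
It outputs a weighted sum of $\tilde O(\epsilon^{-1/2})$ boxes. The hidden factor is $(2db)^{O(q)}\operatorname{poly}(\kappa,\log(1/\epsilon))$.

**Remark.** For bounded real features with bounded marginal densities, rounding thresholds to $b=O(q+\log(1/\epsilon))$ bits changes the benchmark risk by $O(\epsilon)$, so the theorem applies to them too. Each example costs $\tilde O(N+m)$ hypothesis evaluations. For trees, the total is thus $\tilde O(TN)$, as for the algorithm of Hu et al.

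## 6 LOWER BOUNDS

The following bounds hold for the square loss and all sufficiently small $\epsilon$. They apply to every learner, including those that know $P$ and output arbitrary functions.

**Theorem 6.1.**

(a) For every $\alpha>0$ there is a pair $(\mathcal H,P)$ of dimension $\alpha$ on which accuracy $\epsilon$ requires, with $N=\epsilon^{-\alpha/(\alpha+1)}$,
$$M=\Omega(N),\qquad T=\Omega(N/\epsilon),\qquad TM=\tilde\Omega(\epsilon^{-1-\alpha}).$$

(b) For trees of any depth $q\ge1$ with $2^b\ge1/\epsilon$, accuracy $\epsilon$ requires $M=\Omega(\epsilon^{-1/2})$ and $T=\Omega(\epsilon^{-3/2})$.

Solving the three conditions in (a) for $\epsilon$ gives the formula in the abstract. At the batch sample size $T\approx N/\epsilon$, the third condition reads $M\gtrsim N^\alpha$.

The class in (a) has many input features. A separation also holds for a familiar class in fixed dimension.

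**Theorem 6.2.** Let $\mathcal H$ be the halfspaces in $\mathbb R^d$, $d\ge2$, and let $P$ be uniform on $[-1,1]^d$. Accuracy $\epsilon$ requires
$$TM=\tilde\Omega\big(\epsilon^{-4d/(d+1)}\big).$$
In particular, the batch accuracy $\tilde O(T^{-(d+1)/(2d+1)})$ requires $M=\tilde\Omega(T^{(2d-1)/(2d+1)})$.

Sigmoid units generate the same closed benchmark as halfspaces, so the bound covers them as well. For large $d$, the required memory is nearly linear in the length of the stream, although fewer than $\sqrt T$ terms suffice for the output. The proofs are in Appendix C.

## 7 CONCLUSION

Tree ensembles of fixed depth can be learned at the batch rate in one pass, with memory comparable to the final model. Over classes of dimension $\alpha$, this is always possible exactly when $\alpha\le1$. For neurons it fails in every dimension above one.

Our algorithm uses a description of the base class rather than black-box online learners, and its constants are not tuned for practice. The exact memory exponent for halfspaces remains open. In the plane, Theorems 5.2 and 6.2 place it between $3/5$ and $4/5$. We have not treated non-smooth losses or adversarial streams.

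---

# Supplementary Material

## A Proof of Proposition 4.2

**(a)** Let $j_0<j_1$ be the least integers with $2^{-j_0}\le\epsilon^{1/(\alpha+1)}=N\epsilon$ and $2^{-j_1}\le\epsilon/4$. Put $\mathcal C=\{0\}\cup\pm\mathcal H_{j_0}$. Let $\mathcal R$ consist of $0$ and the links $\pm(h-\pi_{j-1}h)$, for $h\in\mathcal H_j$ and $j_0<j\le j_1$.

A link of level $j$ has squared norm at most $2^{1-j}\le v:=2^{-j_0}$. Give it probability $2^{1-j}/\Lambda$, where the normalizer satisfies
$$\Lambda\le4A\sum_{j_0<j\le j_1}2^{(\alpha-1)j}=\tilde O(N^2\epsilon+\epsilon^{1-\alpha}).$$
By telescoping, each member of $\mathcal H_{j_1}$ is a core function plus at most $B:=j_1$ links. Replacing every $h$ in $f\in\mathcal F$ by $\pi_{j_1}h$ therefore gives a member of $K$ within $\epsilon/4$ of $f$ in $L_1(P)$. Both functions take values in $[-1,1]$, where $|\ell'|\le2$, so their risks differ by at most $\epsilon/2$.

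**(b)** A *shape* is a $q$-tuple of pairs (coordinate, dyadic scale). There are $S$ shapes. Each partitions the domain into at most $2^{qb}$ *cells*, by intersecting dyadic intervals at the given scales. Either side of a threshold is a disjoint union of at most $b$ dyadic intervals. Hence a tree is a sum of at most $(2b)^q$ cell indicators.

Let $\mathcal C$ contain $0$ and, with both signs, every cell containing one of the $n$ examples. Let $\mathcal R$ contain $0$ and all other signed cells. At most $S/v$ cells have mass above $v$, so all of them are in $\mathcal C$ except with probability $(S/v)e^{-nv}\le0.01$.

To sample from $Q$, draw a uniform shape, a uniform sign and a fresh $x$. Return the signed cell containing $x$, or $0$ if that cell is in the core. Then $Q(\phi)\ge\|\phi\|^2/(2S)$ on $\mathcal R$. The role of each example is decided before it is read, so these draws act as an i.i.d. sequence independent of the other examples. ∎

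## B Proof of Theorem 5.1

In this appendix $\tilde O$ has the meaning given in Theorem 5.1. Let $f^*$ minimize $L$ on $K$, with value $L^*$, and abbreviate $L(f_w)$ to $L(w)$. For $f\in K$ we have $|f|\le2B$, $|\ell'(f(x))|\le G$, and
$$L(f)-L^*\ge\tfrac\lambda2\|f-f^*\|^2.\tag{1}$$

Fix an epoch whose input satisfies $L(w^0)\le L^*+\Delta$. We pad $w^0$ with zeros as terms are admitted. For the analysis, let the epoch run for all $J$ ticks. Its output is the state at the start of the independent tick $j^*$.

The number of terms, the number of scores computed, $J$, $B$, $1/\delta$ and $1/\theta$ are all bounded by fixed powers of $2pBm\kappa(1+\Lambda)/\epsilon$. We take $C_0$ so large that $2^\iota$ exceeds each of the fixed products of these quantities that appear below.

We use Nemirovski's martingale inequality (Juditsky and Nemirovski, 2008) together with Doob's inequality. For martingale differences $Y_t\in\mathbb R^p$ and an absolute constant $C$,
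$$\mathbb E\max_s\Big\|\sum_{t\le s}Y_t\Big\|_\infty^2\le C\ln(2p)\sum_t\mathbb E\|Y_t\|_\infty^2\le\iota\sum_t\mathbb E\|Y_t\|_\infty^2.\tag{2}$$

### B.1 Accuracy of the Tests

For a term or candidate, let $\beta_\phi$ be its score minus $\nabla_\phi L(f_w)$ *at the time of its test*.

**Lemma B.1.** For a rare function tested on $n$ examples, with probability at least $1-4e^{-\iota}$,
$$0\le\beta_\phi\le G\big(4\|\phi\|\sqrt{\iota/n}+8\iota/n\big).\tag{3}$$

*Proof.* Put $\eta=\iota/n$ and $y=\|\phi\|^2$. By Bernstein's inequality, with the stated probability both $\bar s$ and $\hat v$ are within $\sqrt{2y\eta}+\eta\le y/2+2\eta$ of their means. Thus $y\le2\hat v+4\eta$ and $\hat v\le3y/2+2\eta$. The first inequality gives $\sqrt{2y\eta}+\eta\le2\sqrt{\hat v\eta}+4\eta$, so $\beta_\phi\ge0$. The second gives the upper bound. ∎

**Lemma B.2.** There is $n_*=\tilde O(k/\Delta+v/\Delta^2)$ for which the right side of (3) is at most $\theta$ and the following holds with probability at least $1-\delta$. For all $f,f'\in K$, represented with core weights $w,w'$,
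$$|\langle\beta,w-w'\rangle_{\rm core}|\le B\theta\big(1+\lambda\|f-f'\|^2/\Delta\big).\tag{4}$$

*Proof.* We use localization as in Bartlett et al. (2005). Extend the core errors to the linear functional $\tilde\beta(u)=\frac Gn\sum_ts_tu(x_t)-\nabla_uL(f_{w^0})$. Put
$$U=\{u\in K-K:\|u\|^2\le\kappa\Delta\},\qquad Y=\sup_U|\tilde\beta|+2B\max_{\mathcal R}|\tilde\beta|.$$
The core part of $f-f'$ equals $f-f'$ minus its rare part. Scaling $f-f'$ into $U$ shows that the left side of (4) is at most $Y(1+\lambda\|f-f'\|^2/\Delta)$. By Markov's inequality, it suffices to obtain $\mathbb EY\le\delta B\theta$.

Let $\|\cdot\|_n$ be the empirical norm. The binomial moment generating function gives $\mathbb E\max_{\mathcal R}\|\phi\|_n^2\le2v+\ln p/n$. Put
$$\omega=\sqrt{\tfrac{2\ln(2p)}n\big(2v+\tfrac{\ln p}n\big)},\qquad \mathrm{Rad}=\mathbb E\sup_{u\in U}\Big|\frac1n\sum_t\sigma_tu(x_t)\Big|,$$
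where the $\sigma_t$ are independent uniform signs. Symmetrization and the finite-class maximal inequality give $\mathbb EY\le2G\,\mathrm{Rad}+4BG\omega$.

Given the sample, let $\Pi$ project $\mathbb R^n$ onto the span of the core functions. Then $\mathbb E_\sigma\|\Pi\sigma\|_2^2\le k$, and $\mathrm{Id}-\Pi$ annihilates the core part of $u$ without increasing the norm of any rare function. Hence
$$\mathrm{Rad}\le\sqrt{\tfrac kn\,\mathbb E\sup\nolimits_U\|u\|_n^2}+2B\omega.$$
Since $|u|\le4B$, symmetrization and contraction give $\mathbb E\sup_U\|u\|_n^2\le\kappa\Delta+16B\,\mathrm{Rad}$. Solving,
$$\mathrm{Rad}\le2\sqrt{\kappa\Delta k/n}+16Bk/n+4B\omega.$$
As $\delta B\theta=\delta^2\Delta/1000$, a sample of the stated size meets both requirements. ∎

### B.2 One Round of Refitting

Let $\Omega(u)=\nu\sum_\phi u_\phi\ln(u_\phi/B)$. On $W$ it takes values in $[-B\theta/2,0]$. By Pinsker's inequality it is $\mu$-strongly convex in $\|\cdot\|_1$. The point $\operatorname{sm}(z)$ minimizes $\langle z,u\rangle+\Omega(u)$ over $W$.

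For the current state, define
$$\xi=g-\nabla L(w),\qquad F(u)=L(u)+\langle\xi,u-w^0\rangle+\Omega(u),\qquad\Gamma=F(w)-\min_WF.$$
The function $F-\Omega$ is convex, is $1$-smooth in $\|\cdot\|_1$, and has gradient $g$ at $w$. If $u^*$ minimizes $F$, then
$$F(u)-F(u^*)\ge\tfrac\lambda2\|f_u-f_{u^*}\|^2+\tfrac\mu2\|u-u^*\|_1^2.\tag{5}$$

**Lemma B.3.** If $\mathrm{gap}>B\theta$, then $\Gamma\ge\theta^2/128$. Immediately after an admission, $\mathrm{gap}>B\theta$ and $\Gamma\ge\min\{B\theta/4,\theta^2/(32v)\}$. If $\|g\|_\infty\le4G$, then $\Gamma\le17BG$.

*Proof.* Suppose $\langle g,w-u\rangle>B\theta$. Smoothness of $L$, convexity of $\Omega$ and the range of $\Omega$ give, for $a\in[0,1]$,
$$F(w+a(u-w))\le F(w)-aB\theta/2+a^2\|f_u-f_w\|^2/2.$$
For the first claim, use $\|f_u-f_w\|\le4B$ and $a=\theta/(32B)$.

After an admission, obtain $u$ from $w$ by moving all rare weight to the new term. Then $\langle g,w-u\rangle>B\theta$ and $\|f_u-f_w\|\le2B\sqrt v$. Take $a=\min\{1,\theta/(8Bv)\}$.

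Finally, convexity gives $\Gamma\le\mathrm{gap}+B\theta/2\le4B\|g\|_\infty+B\theta/2$. ∎

For every dictionary function, stored or not, define the error of a round by
$$\zeta_\phi=\frac1{\bar n}\sum_tr_t\phi(x_t)-\big(\nabla_\phi L(f_{w^+})-\nabla_\phi L(f_w)\big).$$
It has mean zero given $w^+$ and the past. The round replaces $F$ by $F+\langle\zeta,\cdot-w^0\rangle$.

**Lemma B.4.** Condition on a state with $\|g\|_\infty\le4G$ and $\mathrm{gap}>B\theta$. Let $\Gamma^+$ be the value of $\Gamma$ after one round. Then
$$\mathbb EF(w^+)\le F(u^*)+\Gamma/8,\qquad\mathbb E\|\zeta\|_\infty^2\le24\kappa\iota\Gamma/\bar n,\qquad\mathbb E\Gamma^+\le\Gamma/2.$$

*Proof.* Put $\Gamma_t=F(u_t)-F(u^*)$. The update has the form
$$z_{t+1}=(1-\tau)z_t+\tau\big(\nabla(F-\Omega)(u_t)+\chi_t\big),$$
where $\chi_t$ has conditional mean zero. By (5), $\|f_{u_t}-f_w\|^2\le4\kappa(\Gamma_t+\Gamma)$, and Lemma B.3 gives $(\theta/12)^2\le\Gamma$. So, conditionally on the past,
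$$\mathbb E\|\chi_t\|_\infty^2\le6\|f_{u_t}-f_w\|^2+3(\theta/12)^2\le27\kappa(\Gamma_t+\Gamma).$$

Let $H_t=\langle z_t,u^*-u_t\rangle+\Omega(u^*)-\Omega(u_t)\ge0$ and $y=\|u_{t+1}-u_t\|_1$. Strong convexity of $\Omega$ gives
$$\langle z_t,u^*-u_{t+1}\rangle+\Omega(u^*)-\Omega(u_{t+1})\le H_t-\mu y^2/2.$$
Convexity and smoothness of $F-\Omega$ give
$$\langle\nabla(F-\Omega)(u_t),u^*-u_{t+1}\rangle+\Omega(u^*)-\Omega(u_{t+1})\le-\Gamma_{t+1}+y^2/2.$$
Combine these with weights $1-\tau$ and $\tau$. Since $\tau\le\mu/4\le1/4$,
$$H_{t+1}+\tau\Gamma_{t+1}\le(1-\tau)H_t+\tau\langle\chi_t,u^*-u_t\rangle+\tau\|\chi_t\|_\infty y-\mu y^2/4.$$
The last two terms sum to at most $\tau^2\|\chi_t\|_\infty^2/\mu$, whose conditional mean is at most $\tau(\Gamma_t+\Gamma)/100$. Hence $V_t=\mathbb E[H_t+\tau\Gamma_t/2]$ satisfies
$$V_{t+1}+\tfrac\tau2\mathbb E\Gamma_{t+1}\le(1-\tau)V_t+\tau\Gamma/100.$$

The gradient of $F-\Omega$ is at most $6G$ in each coordinate, so $V_0\le25BG$. As $\bar n\tau\ge\iota$ and $\Gamma\ge\theta^2/128$, we get $V_{\bar n}\le25BGe^{-\iota}+\Gamma/100\le\Gamma/50$. Summing the recursion over the next $\bar n$ steps bounds the average of $\mathbb E\Gamma_t$ by $2V_{\bar n}/(\bar n\tau)+\Gamma/50\le\Gamma/8$. This is the first claim.

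By (5) and the first claim, $\mathbb Er_t^2\le4\kappa(\Gamma/8+\Gamma)+\Gamma\le6\kappa\Gamma$. Each centered vector $(r_t\phi(x_t))_\phi$ thus has squared maximum norm at most $24\kappa\Gamma$ in expectation. Inequality (2) gives the second claim.

For the third, use (5) to bound
$$\langle\zeta,w^+-u\rangle\le[F(w^+)-F(u^*)]+[F(u)-F(u^*)]+\|\zeta\|_\infty^2/\mu.$$
It follows that $\Gamma^+\le2[F(w^+)-F(u^*)]+\|\zeta\|_\infty^2/\mu$. Take expectations and use $\bar n\ge2700\kappa\iota/\mu$. ∎

### B.3 The Number of Admissions

Let $\Xi$ be the running sum of the vectors $\zeta$ in this epoch. The epoch **fails** at the first occurrence of any of these events:

- inequality (3) is violated by a test;
- inequality (4) is violated;
- $\|\Xi\|_\infty>\theta$;
- a call to Refit ends with $\mathrm{gap}>B\theta$.

Every stored score equals $\nabla_\phi L(f_w)+\beta_\phi$ plus the change in $\Xi_\phi$ since its test. Before failure, therefore,
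$$|g_\phi-\nabla_\phi L(f_w)-\beta_\phi|\le2\theta.\tag{6}$$
Also $|\beta_\phi|\le2G$, so $\|g\|_\infty\le4G$.

**Lemma B.5.** The epoch fails with probability at most $4\delta$. The expected number of admissions before failure is $\tilde O(1+v/\Delta)$.

*Proof.* Consider only rounds that begin before failure. Let $X$ be the expected sum of their starting values of $\Gamma$, which is finite. Let $\Xi^*$ be the largest value of $\|\Xi\|_\infty$ after any of them, or zero if there are none. By (2), Lemma B.4 and the choice of $\bar n$,
$$\mathbb E(\Xi^*)^2\le24\kappa\iota^2X/\bar n\le\delta\theta^2X/(8\Delta).\tag{7}$$

Track the potential $F(w)$. An admission does not change it. A round lowers it by at least $7\Gamma/8$ in expectation, since $\langle\zeta,w^+-w^0\rangle$ has mean zero.

If there is at least one round, let $w$ and $\xi$ be their values after the last one. The total decrease of the potential is
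$$L(w^0)-L(w)+\Omega(w^0)-\Omega(w)-\langle\xi,w-w^0\rangle.$$
We split $\xi$ into three parts to bound the last term.

- Rare test errors are nonnegative, and at most $\theta$ on the support of $w^0$. They contribute at most $B\theta$.
- By (1), $\lambda\|f_w-f_{w^0}\|^2\le4(L(w)-L^*)+4\Delta$. By (4), core test errors contribute at most $5B\theta+L(w)-L^*$.
- Changes in $\Xi$ contribute at most $8B\Xi^*$.

The total decrease is thus at most $2\Delta+8B\Xi^*$. With (7),
$$\tfrac78X\le2\Delta+8B\theta\sqrt{X/(8\Delta)}.$$
Since $B\theta\le\Delta/1000$, this forces $X\le8\Delta$. Every admission is followed by a round, so Lemma B.3 bounds the expected number of admissions by $8\Delta\max\{4/(B\theta),32v/\theta^2\}$.

It remains to bound the four causes of failure. The first two have probability at most $\delta$ each, by Lemma B.1 with a union bound and by Lemma B.2. The third has probability at most $\delta$ by (7). For the fourth, each round before failure halves $\Gamma$ in expectation. Lemma B.3 and Markov's inequality bound its probability by $(J+1)2^{-\iota}\cdot17BG\cdot128/\theta^2\le\delta$. ∎

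### B.4 Hypotheses Outside the Ensemble

For $\phi\in\mathcal R$, define its **advantage** as $d_\phi=\rho-\nabla_\phi L(f_w)$. Let $\mathcal E$ be the event that the epoch never fails.

**Lemma B.6.** For every $\phi\in\mathcal R$, at the start of tick $j^*$ we have $\mathbb E[\mathbf 1_{\mathcal E}(d_\phi)_+]\le190\theta$.

*Proof.* Put $a=G\|\phi\|^2/\theta$. The rare term $0$ always has score at most $\theta$, and $|\nabla_\phi L|\le G\|\phi\|^2$. Thus $d_\phi\le(1+a)\theta$, and we may assume $a>1$. By (3), a test of $\phi$ at level $i$ has error at most $c_i=12\theta\sqrt{a2^{-i}}$.

Fix $i$, and call a tick *open* if $d_\phi>c_i+3\theta$ at its start. Suppose $\mathcal E$ holds and an open tick removes $\phi$ from queue $i$. By (6), its score is at most $\nabla_\phi L+c_i+2\theta<\rho-\theta$, so it is admitted. From then on, $\rho$ is at most the score of this copy. By (6) again, $d_\phi\le c_i+2\theta$, so no later tick is open.

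Waiting candidates influence neither the weights, nor the scores of terms, nor the number of examples used in tests and rounds. Condition on those examples, the signs and roundings, and the levels and candidates of earlier ticks. This determines whether the current tick is open. The tick still removes $\phi$ from queue $i$ with probability at least $2^{-i-1}Q(\phi)$. No conditioning on $\mathcal E$ is involved here.

The expected number of open ticks, up to and including the first that removes $\phi$ from queue $i$, is therefore at most $2^{i+1}/Q(\phi)$. On $\mathcal E$ these are all the open ticks. Hence
$$\Pr[\mathcal E,\ j^*\text{ is open}]\le\frac{2^{i+1}}{JQ(\phi)}\le\frac{2^{i+1}}a.$$

Let $i^*\le I$ be the least integer with $2^{i^*}\ge a$, and put $c_{-1}=a\theta$. Considering the first level at which the tick is open gives
$$(d_\phi)_+\le3\theta+c_{i^*}+\sum_{i=0}^{i^*}c_{i-1}\mathbf 1\{d_\phi>c_i+3\theta\}.$$
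Since $2^{i^*}<2a$, the expectation on $\mathcal E$ is at most
$$3\theta+12\theta+2\theta+24\sqrt2\,\theta\sum_{i=1}^{i^*}\sqrt{2^i/a}\le190\theta.\qquad∎$$

### B.5 Completing the Proof

Represent $f^*$ by weights $w^*$ of total $B$ on each of $\mathcal C$ and $\mathcal R$. On $\mathcal E$, the gap is at most $B\theta$ at the start of every tick, so
$$\langle g,w-w^*\rangle_{\rm core}+\langle g,w\rangle_{\rm rare}\le B\rho+B\theta.$$
Use convexity of $L$, then (4), (6) and the nonnegativity of rare test errors:
$$\begin{aligned}L(w)-L^*&\le\langle\nabla L(w),w-w^*\rangle_{\rm core}+\langle\nabla L(w),w\rangle_{\rm rare}-\sum_{\phi\in\mathcal R}w^*_\phi\nabla_\phi L(f_w)\\&\le8B\theta+\frac{B\theta\lambda}\Delta\|f_w-f^*\|^2+\sum_{\phi\in\mathcal R}w_\phi^*d_\phi.\end{aligned}$$
By (1), the middle term is at most $(L(w)-L^*)/2$. Lemma B.6 now gives, for the output of the epoch,
$$\mathbb E[\mathbf 1_{\mathcal E}(L(w)-L^*)]\le400B\theta=0.4\,\delta\Delta.$$
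By Markov's inequality and Lemma B.5, with probability at least $1-5\delta$ the epoch does not fail and ends with excess risk at most $\Delta/2$. Initially $L(0)-L^*\le2B$, because $|\ell'(0)|\le1$. So all $R$ epochs succeed with probability at least $0.975$, and the final excess risk is at most $\epsilon$.

**Examples and draws.** In every epoch $\Delta\ge\epsilon$. The initial test costs $\tilde O(N/\epsilon)$ examples. Each call to Refit costs at most $3\iota\bar n=\tilde O(1/\epsilon)$, and the expected number of calls before failure is $\tilde O(N)$. Queue $i$ is filled at most $1+2^{-i}J/m$ times in expectation. These tests cost
$$\sum_{i\le I}n_i\big(1+2^{-i}J/m\big)=\tilde O\Big(\frac N\epsilon+\frac\Lambda{m\epsilon^2}\Big).$$
An epoch makes at most $J+m(I+1)$ draws from $Q$. Abort the run if the number of admissions or examples exceeds $100$ times its bound in expectation. This loses at most $0.02$ in success probability.

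**Bits.** A score is stored as the integer counters of its test plus an integer multiple of $\theta/(12\bar n)$. A weight vector is stored as its grid vector $z$ and its epoch, with a symbol $+\infty$ for zero weights. All these integers, and the name of any dictionary function, take $O(\iota)$ bits. There are $\tilde O(N)$ terms and at most $m(I+1)$ waiting candidates. ∎

## C Proofs of the Lower Bounds

Notation in this appendix is local. The loss is $\ell(t)=\frac12(t-y)^2$. If the regression function $f$ lies in $\mathcal F$, the excess risk is $\frac12\|\hat f-f\|^2$.

### C.1 Two General Lemmas

**Lemma C.1.** Suppose $\mathcal F$ contains $p\ge16$ orthogonal functions $\phi_i$ of squared norm $v$. Accuracy $\epsilon<v/(32p)$ requires $M=\Omega(p)$ and $T=\Omega(p^2/v)$.

*Proof.* By the Varshamov–Gilbert bound, there are at least $e^{p/8}$ sign vectors $\sigma$ at pairwise Hamming distance at least $p/4$. Draw one uniformly, and use labels $\pm1$ with conditional mean $f_\sigma=\frac1{2p}\sum_i\sigma_i\phi_i$. Distinct functions have squared distance at least $v/(4p)>8\epsilon$, so an accurate output identifies $\sigma$.

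By Fano's inequality, the final state carries at least $0.9p/8-\ln2$ nats about $\sigma$. This information is at most $M\ln2$. It is also at most $Tv/(4p)$, since one example has $\chi^2$ divergence $\|f_\sigma\|^2=v/(4p)$ from an example with a uniform label. ∎

**Lemma C.2.** Let $P_0,P_1,\dots,P_p$ be laws of an example, and let $Z_i=dP_i^n/dP_0^n$ be the likelihood ratio of a block of $n$ examples. Take all expectations under $P_0$. Suppose that:

1. $\mathbb EZ_i^r\le e$ for all $i$, for some $r\ge\ln T+10$.
2. For some function $X$ of the block, $\mathbb E[Z_i\mid X]=1$, and the vector $W$ with $W_i=\min(Z_i,e)-\mathbb E[\min(Z_i,e)\mid X]$ satisfies $\mathbb E[e^{\langle t,W\rangle}\mid X]\le e^{V(X)\|t\|_2^2/2}$ for all $t$.
3. The total variation distance between the outputs of a $(T,M)$-learner under $P_i$ and $P_0$ is at least $1/2$ on average over $i$.

Then $TM\ge np/(1280\,\mathbb EV)$.

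*Proof.* One block gives total variation at most $\frac12\sqrt{e^{2/r}-1}<\frac12$, so $T>n$. Split the stream into at most $\min\{T,2T/n\}$ blocks, padding the last with ignored examples. Let $Y_j$ be the state after block $j$. The likelihood ratio of the $j$th transition and its $\chi^2$ divergence are
$$z_{ij}=\mathbb E[Z_i\mid Y_{j-1},Y_j],\qquad c_{ij}=\mathbb E[(z_{ij}-1)^2\mid Y_{j-1}],$$
where $Z_i$ is evaluated on block $j$.

*Upper bound for one block.* Fix $Y_{j-1}$, which is independent of the block. Jensen's inequality gives
$$\exp\langle t,\mathbb E[W\mid X,Y_j=y]\rangle\le\frac{e^{V(X)\|t\|_2^2/2}}{\Pr[Y_j=y\mid X]}.$$
Optimizing over $t$ gives $\|\mathbb E[W\mid X,Y_j=y]\|_2^2\le2V(X)\ln(1/\Pr[Y_j=y\mid X])$. There are at most $2^M$ states, so $\mathbb E\|\mathbb E[W\mid X,Y_j]\|_2^2\le2M\,\mathbb EV$.

The remainder $Z_i-1-W_i$ is $(Z_i-e)_+$ centered given $X$. Its second moment is at most $e^{2-r}\mathbb EZ_i^r\le e^{3-r}$. Therefore
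$$\sum_ic_{ij}\le4M\,\mathbb EV+2pe^{3-r}.\tag{8}$$

*Lower bound for the stream.* Put $A_i=\sum_jc_{ij}$. Let $U_i$ be the product of $z_{ij}$ over those $j$ with $c_{i1}+\dots+c_{ij}\le1/20$. Whether $j$ is included is known before block $j$. Hence $\mathbb EU_i=1$, and $U_i^2/\prod(1+c_{ij})$ has mean one, with the product over the same $j$. In particular $\mathbb EU_i^2\le e^{1/20}$.

On $\{A_i\le1/20\}$, $U_i$ is the likelihood ratio of the whole state sequence. For any event $E$ determined by that sequence,
$$\Pr\nolimits_i(E)\ge\mathbb E\big[U_i\mathbf 1_E\mathbf 1\{A_i\le1/20\}\big]\ge\Pr\nolimits_0(E)-20\,\mathbb EA_i-\sqrt{e^{1/20}-1}.$$
The square root is below $1/4$, so condition 3 implies $\sum_i\mathbb EA_i\ge p/80$.

Sum (8) over the blocks. Its second term contributes at most $2pe^{-7}<p/160$. Thus $(2T/n)\cdot4M\,\mathbb EV\ge p/160$. ∎

### C.2 Proof of Theorem 6.1

**(a)** Let $x$ consist of independent bits $x_{ji},x'_{ji}$ with mean $2^{-j}$, for $j\ge1$ and $i\le p_j=\lceil2^{\alpha j}\rceil$. Let $\mathcal H$ contain these bits and $0$. Mapping all bits beyond level $j$ to $0$ shows that the dimension is $\alpha$.

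At level $j$, the functions $\phi_i=(x_{ji}-x'_{ji})/2\in\mathcal F$ are independent and symmetric, with squared norm $v_j=2^{-j-1}(1-2^{-j})$. Apply Lemma C.1 at the largest $j$ with $\epsilon<v_j/(32p_j)$. There $p_j=\Theta(N)$ and $v_j=\Theta(N\epsilon)$, which gives the first two bounds.

For the third, we may assume $T\le\epsilon^{-1-\alpha}$. Put $r=(1+\alpha)\ln(1/\epsilon)+10$, and take the largest $j$ with $v_j>8r^2\epsilon$. Use labels $\pm1$ with conditional mean $0$ under $P_0$ and $\phi_i/r$ under $P_i$. No output is accurate for both, so condition 3 of Lemma C.2 holds.

One example has likelihood ratio $1+y\phi_i/r$, whose $r$th moment is at most $\mathbb E\cosh\phi_i\le1+v_j$. Condition 1 therefore holds with $n=\lfloor1/v_j\rfloor$. Under $P_0$, the variables $y\phi_i$ are independent, and hence so are the $Z_i$. Hoeffding's lemma gives condition 2 with constant $X$ and $V=e^2/4$. We conclude that
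$$TM=\Omega(p_j/v_j)=\Omega\big((r^2\epsilon)^{-1-\alpha}\big).$$

**(b)** Take $P$ uniform. Let $p$ be the largest power of two with $\epsilon<1/(128p^2)$, and divide the first coordinate into $p$ equal intervals. Half the indicator of an interval lies in $\mathcal F$ and has squared norm $1/(4p)$. Apply Lemma C.1. ∎

### C.3 Proof of Theorem 6.2

Constants may depend on $d$.

**Lemma C.3.** For all large $m$, the $L_2(P)$ closure of $\mathcal F$ contains $p=\Theta(m^d)$ functions with $|\phi_i|\le1$ and
$$\|\phi_i\|^2\ge\frac cm,\qquad\Big\|\sum_it_i\phi_i\Big\|^2\le\frac Cm\|t\|_2^2\ \text{ for all }t,\qquad\sum_i\phi_i(x)^2\le Cm^{d-1}\ \text{ for all }x.$$

*Proof.* Fix a nonzero real Schwartz function $\psi$ whose Fourier transform is supported in $\{1\le|\xi|\le2\}$, scaled so that $\int|\psi'|\le1$. Choose $\Theta(m^{d-1})$ unit vectors with $|\omega\pm\omega'|\ge2/m$ for distinct $\omega,\omega'$. Take the functions $\psi(m\,\omega\cdot x-j)$ for integers $|j|\le m/2$.

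The identity $\psi(u)=\int\psi'(t)\mathbf 1\{u\ge t\}\,dt$ puts them in the closure of $\mathcal F$. The density of $\omega\cdot x$ is bounded below on $[-3/4,3/4]$, which gives the first inequality. Rapid decay of $\psi$ gives the third.

For the second, fix a radial Schwartz function $\varrho\ge0$ that is at least $1$ on the cube and has Fourier transform supported in the unit ball. The square of a suitably dilated and scaled band-limited function will do. It suffices to prove the inequality in $L_2(\varrho\,dx)$. For $|\xi|,|\xi'|\ge1$,
$$|\xi\omega+\xi'\omega'|^2=(|\xi|-|\xi'|)^2+|\xi\xi'|\,|\omega\pm\omega'|^2\ge4/m^2.$$
By Fourier inversion, functions with different directions are therefore orthogonal in $L_2(\varrho\,dx)$. For a single direction, Cauchy–Schwarz gives $(\sum_jt_j\psi(u-j))^2\le C'\sum_jt_j^2|\psi(u-j)|$. Integrate this against the bounded marginal of $\varrho$. ∎

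We may assume $T\le\epsilon^{-4}$. For a small constant $c'>0$, set
$$m=\epsilon^{-2/(d+1)},\quad s=\Big\lfloor\frac{c'}{m\epsilon}\Big\rfloor,\quad a=\frac1{2s},\quad\sigma^{-2}=8\ln\frac1\epsilon,\quad r=4\ln\frac1\epsilon+10.$$
Since $d\ge2$, as $\epsilon\to0$ we have $s\to\infty$, $s/p\to0$ and $ra/\sigma\to0$.

**The instances.** Let $f$ be $a$ times a sum of at most $s$ of the functions $\phi_i$, with repetitions allowed. Then $|f|\le1/2$. Draw $y=f(x)+\sigma\eta$ with $\eta$ standard normal, and give the learner $y$ clipped to $[-1,1]$. Clipping moves the regression function by at most $\mathbb E(\sigma|\eta|-1/2)_+\le\epsilon$. An accurate output thus satisfies $\|\hat f-f\|\le3\sqrt\epsilon$. From now on, we regard clipping as part of the learner.

Call an index $i$ *bad* if $|\langle\hat f-f,\phi_i\rangle|\ge ac/(2m)$. By duality, the second inequality of Lemma C.3 gives $\sum_i\langle u,\phi_i\rangle^2\le C\|u\|^2/m$ for all $u$. An accurate output therefore has at most $36Cm\epsilon/(ac)^2$ bad indices. This is at most $s/10$ when $c'$ is small enough.

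**Reduction to one hidden function.** Draw independent uniform indices $i_1,\dots,i_s$. Put $f_0=a\sum_{j<s}\phi_{i_j}$, and let $E$ be the event $\langle\hat f-f_0,\phi_{i_s}\rangle\ge ac/(2m)$.

If the data come from $f_0$, then $i_s$ is independent of $(f_0,\hat f)$, and $E$ implies that $i_s$ is bad. So $\Pr(E)\le0.1+s/(10p)$.

If the data come from $f_0+a\phi_{i_s}$, then the failure of $E$ implies that $i_s$ is bad. By exchangeability, the probability that the output is accurate while $i_s$ is bad and unrepeated is at most $0.1$. So $\Pr(E)\ge0.8-s/p$.

For small $\epsilon$ these probabilities differ by at least $1/2$. Hence some fixed $f_0$ satisfies condition 3 of Lemma C.2, with $P_0$ given by $f_0$ and $P_i$ by $f_0+a\phi_i$.

**The other two conditions.** Let $X=(x_1,\dots,x_n)$ and $A_{it}=a\phi_i(x_t)/\sigma$. Under $P_0$,
$$\ln Z_i=(A\eta)_i-\tfrac12\sum_tA_{it}^2,\qquad\mathbb E[Z_i\mid X]=1.$$
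Since $ra/\sigma\le1$ and $\|\phi_i\|^2\le C/m$,
$$\mathbb EZ_i^r=\Big(\mathbb E\,e^{r(r-1)a^2\phi_i^2/(2\sigma^2)}\Big)^n\le\exp\Big(\frac{Cnr^2a^2}{m\sigma^2}\Big).$$
Condition 1 thus holds for $n=\lfloor m\sigma^2/(Cr^2a^2)\rfloor$. As $a=\Theta(m\epsilon)$ and $\epsilon^{-2}=m^{d+1}$, we have $n=\tilde\Theta(m^d)$.

Given $X$, the map $\eta\mapsto(\min(Z_i,e))_i$ is $e\|A\|_{\rm op}$-Lipschitz. Gaussian concentration gives condition 2 with $V=e^2\|A\|_{\rm op}^2$.

We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $p\times p$ matrices $S_t$ of norm at most $b$, it gives
$$\mathbb E\Big\|\sum_tS_t\Big\|_{\rm op}\le(e-1)\Big\|\sum_t\mathbb ES_t\Big\|_{\rm op}+b\ln p.$$
Apply it to the outer products of the columns of $A$. By Lemma C.3,
$$\mathbb E\|A\|_{\rm op}^2\le\frac{Ca^2}{\sigma^2}\Big(\frac{2n}m+m^{d-1}\ln p\Big)=\tilde O(1).$$
Lemma C.2 now gives
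$$TM=\tilde\Omega(np)=\tilde\Omega(m^{2d})=\tilde\Omega\big(\epsilon^{-4d/(d+1)}\big).\qquad∎$$
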